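\documentclass[review,number]{elsarticle}
\biboptions{sort&compress}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Co}{\mathrm{C}}
\newcommand{\De}{\mathrm{D}}

\begin{document}
\begin{frontmatter}

\title{Effect of rare private errors on finite norms in indirect reciprocity: a reproduction number and a limit to sternness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stern-judging supports cooperation when reputations are public, but breaks down once observers occasionally miss or misjudge an action. We determine which norms withstand rare private errors. A large well-mixed population follows an arbitrary norm with finitely many images, in which only the donor is reassessed and any randomization of the assessment is public. To each stable equilibrium of the public model we attach a reproduction number $R$, the largest spectral radius in an explicit family of finite matrices. We prove that the image matrix stays within $O(\eta)$ of the equilibrium under all private errors of small probability $\eta$, however correlated, if and only if $R<1$. If $R>1$, a dispute about one player can spread to a positive fraction of the population. We then show that robustness limits incentives. In a strict, discriminating equilibrium of the donation game with $R<1$, the weakest incentive to help and the weakest incentive to refuse add up to less than twice the benefit of help. The factor two is optimal, and it is exactly the value for error-free stern-judging. When intended help fails with a probability strictly between $0$ and $1/2$, five of the leading eight have $R<1$, two have $R=1$ and one has $R>1$.
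\end{abstract}

\end{frontmatter}

\section{Introduction}

``He had it coming.'' ``No, you started it.'' An act that one witness regards as a deserved punishment may look like a fresh offence to another. A society that enforces cooperation through reputations has to keep such quarrels from multiplying.

In indirect reciprocity, people help those whom they consider good, and an assessment rule says who deserves that image \cite{NS}. When everyone shares the same images, the theory is well developed. Ohtsuki and Iwasa \cite{OI04,OI06} singled out the leading eight norms, and exact conditions for the evolutionary stability of binary norms are now known \cite{GHM}. Stern-judging, which condemns both refusing the good and helping the bad \cite{Kandori}, does particularly well in this setting \cite{Pacheco,US10}.

Uchida and Sasaki \cite{US13} showed how much this success depends on agreement. Using the image matrix \cite{Uchida}, they found that private errors or incomplete observation drive the frequency of good images under stern-judging to $1/2$. They attributed this to the inability of the rule to repair a mismatch between two observers, and noted that other sources of mismatch, such as false rumors, should act in the same way. Their diagnosis raises two questions. What exactly must a norm repair in order to withstand every source of mismatch? And could a more elaborate norm keep the strong incentives of stern-judging while avoiding its fragility?

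Later work has given partial answers. Hilbe et al.\ \cite{Hilbe} computed how the leading eight recover from a single disagreement, and Bae et al.\ \cite{Bae} analyzed the resulting clusters for two of them. Fujimoto and Ohtsuki \cite{FO23,FO24} obtained the distribution of reputations under independent errors, analytically for binary second-order norms and numerically for the rest of the leading eight. Murase and Hilbe \cite{MH} expressed evolutionary stability in terms of the correlation between opinions. Closest to our first question, Lee et al.\ \cite{LMB} derived a first-order sufficient condition for recovery in a deterministic model with continuous reputations, and remarked on a trade-off between robustness and sensitivity. A related question for repeated games among a fixed set of players was studied by Mailath and Morris \cite{MM}.

Here we answer both questions for all norms with finitely many images in which only the donor is reassessed and any randomization of the assessment is public. A stable public equilibrium withstands all rare private errors, with a loss proportional to their probability, if and only if a reproduction number $R$ is below one (Theorem~\ref{main}). For strict, discriminating equilibria of the donation game, $R<1$ forces the combined incentive to help and to refuse to be weaker than under error-free stern-judging, however many images are used (Theorem~\ref{stern}). We also classify the leading eight (Corollary~\ref{eight}). Finally, we exhibit a norm that repairs every mismatch held by a vanishing minority and still breaks down, in an infinite population, under arbitrarily rare independent errors (Theorem~\ref{feud}).

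We first set up the model and the number $R$. We then prove the results and discuss their scope.

\section{The Model}

Each of $N$ players becomes a donor at the times of an independent Poisson process of rate one. The recipient is chosen uniformly among the other players. The donor may help ($\Co$) or refuse ($\De$).

A \emph{norm} consists of a finite set $S$ of $k\ge2$ images, a finite set of outcomes, an action rule $\pi$ and an assessment rule $f$. If the donor has the self-image $s$ and the image $z$ of the recipient, the game has outcome $a$ with probability $\pi(a|s,z)$. An observer who has the images $s$ of the donor and $z$ of the recipient then gives the donor the image $f(s,z,a)$. The outcome records the action actually taken and any public chance event. Implementation errors, public assessment errors and stochastic rules with a public coin are therefore included. An image may be a label, a score or any finite record.

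Suppose first that all players agree, and let $p$ be the distribution of images, written as a row vector. A donor's image changes according to the stochastic matrix
\[
Q_p(s,s')=\sum_{z,a}p(z)\,\pi(a|s,z)\,\mathbf 1[f(s,z,a)=s'],
\]
so that in an infinite population
\begin{equation}\label{public}
\dot p=p\,(Q_p-I).
\end{equation}
A rest point $\nu$ is a \emph{stable public equilibrium} if the linearization of Eq.~(\ref{public}) at $\nu$ has only eigenvalues with negative real part on zero-sum vectors, and $\nu$ is the only stationary distribution of $Q_\nu$. The second condition says that a single player eventually loses the trace of his initial image. It implies that $e^{t(Q_\nu-I)}$ contracts zero-sum vectors exponentially fast. We fix such a $\nu$ throughout.

Private information enters through a \emph{disturbance of size $\eta$}. After each game, some of the new images of the donor are overwritten. The mechanism may depend on the whole history and may affect many observers together. We require only that, given the history and the current game, each observer's image is changed with probability at most $\eta$. If each player sees a game with probability $q$ and misjudges it with probability $\mu$, as in \cite{US13}, we have a disturbance of size $1-q+\mu$. A false rumor that follows a game with probability $\eta$ is another example.

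\section{Image matrix}\label{matrix}

Let $\beta_{wu}\in S$ be the image that $w$ has of $u$. A game with donor $u$ and recipient $v$ changes only column $u$. Before the disturbance acts,
\[
\beta'_{wu}=f(\beta_{wu},\beta_{wv},a)\quad\text{for all }w,\qquad a\sim\pi(\cdot|\beta_{uu},\beta_{uv}).
\]
The matrix is \emph{unanimous} if every column is constant. Let $p(\beta)$ be the empirical distribution of the diagonal, let $|\cdot|$ be the $\ell^1$ norm, and put
\[
d_w(\beta)=\frac{\#\{u:\beta_{wu}\ne\beta_{uu}\}}{N},\qquad d=\max_w d_w,\qquad \Delta=d+|p-\nu|.
\]
Thus $\Delta$ is small when every observer's view is close to the public equilibrium. The long-run effect of disturbances is
\[
\Lambda(\eta)=\sup\ \limsup_{t\to\infty}\ \limsup_{N\to\infty}\ E\,\Delta(\beta(t)).
\]
The supremum is over all sequences, indexed by $N$, of disturbances of size $\eta$ and unanimous initial matrices with $p\to\nu$. We call $\nu$ \emph{robust} if $\Lambda(\eta)=O(\eta)$ as $\eta\to0$.

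\paragraph{Factions}
Suppose that the population is divided into $k$ factions of relative sizes $x_1,\dots,x_k$, and that members of a faction have identical rows. A player has \emph{type} $(i,h)$, with $h\in S^k$, if he belongs to faction $i$ and faction $j$ has the image $h_j$ of him. The type is \emph{contested} if $h$ is not constant.

Among uncontested players, a contested player passes the dispute on in two ways. He may remain contested after acting as a donor, or a donor who meets him may become contested. These events are described by the following matrices, indexed by the contested types:
\begin{align*}
K\big((i,h),(j,h')\big)&=\mathbf 1[j=i]\sum_{z,a}\nu(z)\,\pi(a|h_i,z)\,\mathbf 1[h'_l=f(h_l,z,a)\ \forall l],\\
L_x\big((i,h),(j,h')\big)&=\sum_{s,a}x_j\nu(s)\,\pi(a|s,h_j)\,\mathbf 1[h'_l=f(s,h_l,a)\ \forall l].
\end{align*}
With $\rho$ denoting the spectral radius, the \emph{reproduction number} is
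\begin{equation}\label{R}
R=\max_x\rho(M_x),\qquad M_x=K+L_x,
\end{equation}
where $x$ ranges over all probability vectors of length $k$.

For a nonnegative array $y=(y_j(s))$, define $M[y]=K[y]+L[y]$ by replacing $\nu(z)$ in $K$ with $\sum_jy_j(z)$, and $x_j\nu(s)$ in $L_x$ with $y_j(s)$. Then $M_x=M[y^*]$, where $y^*_j=x_j\nu$.

\paragraph{Ancestry of a column}
Choose a player uniformly at time $t\le T$ and trace his column backward. At each game in which he was the donor, the line forks into his own earlier column, drawn on the left, and the recipient's column, drawn on the right. Continue in the same way on both branches. Until some player appears twice, each line forks independently at rate one.

We compare this with an \emph{ideal tree}. It is a rate-one binary branching tree of height $t$ whose leaves carry independent uniform labels $u_1,\dots,u_n$, from left to right. Leaf $l$ holds column $u_l$ of the initial matrix. The \emph{owner} of a node is the label of the leftmost leaf below it. At each fork the owner acts as donor, and $f$ is applied to the two incoming columns. The true and ideal trees can be coupled to agree until a label is repeated, which has probability at most $E[n^2]/N$. The number $n$ is geometric, so each of its moments is bounded in terms of $T$.

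\section{Results}

Constants may depend on the norm and on $\nu$, but never on $N$. The constant $C$ may change from line to line.

\begin{theorem}\label{main}
A stable public equilibrium is robust if and only if $R<1$. More precisely, there are $C,\kappa>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $R<1$, $0\le\eta\le\kappa$ and $0<\delta\le\kappa$. For every initial matrix with $\Delta\le\delta$, every disturbance of size $\eta$ and every $t\ge0$,
\[
P\big[\Delta(\beta(t))>C(\eta+\delta)\big]\le C(1+t)Ne^{-\kappa\delta^2N}.
\]
\item[(b)] If $R=1$, then $\Lambda(\eta)\ge\kappa\sqrt\eta$ for all small $\eta>0$.
\item[(c)] If $R>1$, then $\Lambda(\eta)\ge\kappa$ for all $\eta>0$. Moreover, unanimous matrices with $p\to\nu$ can be altered in a single column so that, for large $N$ and with no further disturbance, the following has probability at least $\kappa$. Before time $C\log N$, the process reaches a matrix in which two random observers disagree about a random player with probability at least $\kappa$.
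\end{enumerate}
\end{theorem}

\paragraph{Repair when $R<1$}
Part (a) does not assume that factions exist. They will appear because, to first order, disputes about different players evolve separately, and each dispute divides the observers into at most $k$ classes. Write $P_t\phi(\beta)$ for the expectation of $\phi$ at time $t$ in the \emph{undisturbed} process started at $\beta$.

\begin{lemma}\label{fluct}
For each $T$ there are $C_T,\kappa_T>0$ with the following property. Let $\phi$ be one of the functions $d_w$ or a coordinate of $p$. For any disturbance of size $\eta$, any $t\le T$ and any $0<\delta\le1$,
\[
P\big[\,|\phi(\beta(t_0+t))-P_t\phi(\beta(t_0))|>C_T\eta+\delta\,\big]\le2e^{-\kappa_T\delta^2N},
\]
conditionally on the history up to any time $t_0$.
\end{lemma}

\begin{proof}
For two matrices, let $D_1,D_2,D_3$ be the fractions of entries that differ in row $w$, on the diagonal and in the whole matrix. (For a coordinate of $p$, take any $w$.) The function $\phi$ is $1$-Lipschitz for the distance $D=D_1+D_2+D_3$.

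Couple two undisturbed processes by using the same donors and recipients, and the same outcome whenever the donor's two relevant images agree in both processes. In one game the outcomes differ with probability at most $D_2+2D_3\le2D$, and then $D$ increases by at most $3/N$. If the outcomes agree, an entry $(w',u)$ can become different only if $(w',v)$ already differs. This adds at most $(D_1+2D_3+D_3)/N\le3D/N$ in expectation. Games occur at rate $N$, so $E\,D(t)\le e^{9t}D(0)$. Hence $P_t\phi$ is $e^{9T}$-Lipschitz for $t\le T$.

Now consider $P_{t-\tau}\phi(\beta(t_0+\tau))$ for $0\le\tau\le t$. Without the disturbance this is a martingale. In each game the disturbance moves the matrix by an expected distance of at most $3\eta/N$, so it adds a drift of at most $3e^{9T}\eta$ in absolute value. The martingale part has jumps of size at most $B=3e^{9T}/N$ and predictable variation at most $NTB^2$. By Bernstein's inequality for martingales with bounded jumps \cite{vdG}, its absolute value exceeds $\delta$ with probability at most $2\exp\{-\delta^2/[2(B\delta+NTB^2)]\}$.
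\end{proof}

\begin{lemma}\label{contract}
Let $R<1$. There are $C_0,\gamma,\delta_0>0$, and for each $T$ a constant $C_T$, such that whenever $|p(\beta)-\nu|\le\delta_0$ and $t\le T$,
\begin{align}
P_td_w(\beta)&\le C_0e^{-\gamma t}d(\beta)+C_T\big(d(\beta)^2+1/N\big)\quad\text{for all }w,\label{cd}\\
|P_tp(\beta)-\nu|&\le C_0e^{-\gamma t}|p(\beta)-\nu|+C_T\big(d(\beta)+1/N\big).\label{cp}
\end{align}
\end{lemma}

\begin{proof}
At a cost of $C_T/N$ we work with the ideal tree. Write $d=d(\beta)$. Call leaf $l$ \emph{marked} if $\beta_{w'u_l}\ne\beta_{u_lu_l}$ for some $w'\in\{w,u_1,\dots,u_{l-1}\}$. Given the shape of the tree and the earlier labels, this has probability at most $nd$. Hence some leaf is marked with probability at most $E[n^2]d$, and two or more are marked with probability at most $E[n^4]d^2$.

To \emph{flatten} leaf $l$ is to replace its column by the constant $\beta_{u_lu_l}$. We use the same random numbers to draw the outcomes before and after flattening. The owner $u_j$ of a fork consults only leaves with index at least $j$. Flattening unmarked leaves therefore changes neither the outcomes nor the images that $w$ and $u_1$ hold at the root.

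If every leaf is flattened, the root column is constant. Its value has the law $p(t)$ given by Eq.~(\ref{public}) with $p(0)=p(\beta)$. For small $\delta_0$, stability gives $|p(t)-\nu|\le Ce^{-\gamma t}|p(0)-\nu|$. This proves (\ref{cp}).

For a player $v$, let $X_v$ be the expected number of leaves $l$ with the following property: if $u_l$ is set to $v$ and all other leaves are flattened, then $w$ and the owner of the root disagree at the root. Separating the case of two or more marked leaves, we obtain
\begin{equation}\label{firstorder}
P_td_w(\beta)\le\frac1N\sum_vX_v+C_T(d^2+1/N).
\end{equation}

Fix $v$ and identify $S$ with $\{1,\dots,k\}$. Put each player $w'$ in faction $\beta_{w'v}$, and let $x$ be the vector of relative faction sizes. The faction of $v$ is $i_0=\beta_{vv}$. When a leaf labeled $v$ is the only unflattened one, every column in the tree is constant on factions, so every node has a type. (We compute $h_j$ by the same recursion when faction $j$ is empty.) Let $m(t)$ be the row vector giving the expected number of leaves $l$ for which this operation produces each contested type at the root. Let $y_j(t,s)$ be the probability that a completely flattened tree of height $t$ has its owner in faction $j$ and the value $s$ at the root.

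Condition on the top fork. The distinguished leaf lies in the left or the right subtree, and the other subtree is independent and completely flattened. Two constant columns produce a constant column. It follows that
\begin{equation}\label{lin}
\dot y_j=y_j(Q_{p(t)}-I),\qquad \dot m=m\,(M[y(t)]-I),
\end{equation}
where $m(0)$ is the unit mass at $(i_0,(1,\dots,k))$.

The vector $y_j$ has total mass $x_j$, and $p(t)\to\nu$ exponentially fast. Thus $y(t)\to y^*$ exponentially fast, uniformly in $\beta$ and $v$. In particular, the norms of $M[y(t)]-M_x$ and $K[y(t)]-K$ have uniformly bounded integrals over $t\ge0$.

Decrease $\gamma$ so that $2\gamma<1-R$. By compactness, the resolvents of $M_x$ are bounded on the circle of radius $1-2\gamma$, uniformly in $x$. Hence $\|e^{t(M_x-I)}\|\le Ce^{-2\gamma t}$. The same bound holds for $K$, because $0\le K\le M_x$. By Gronwall's inequality, the propagators of $M[y(t)]-I$ and $K[y(t)]-I$ obey it as well. So $|m(t)|\le Ce^{-2\gamma t}$.

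Let $m_j$ be the part of $m$ whose owner is in faction $j\ne i_0$. It starts at zero, evolves under $K[y(t)]-I$, and receives through $L[y(t)]$ an input of norm at most $x_j|m(t)|$. Therefore $|m_j(t)|\le Cx_jte^{-2\gamma t}\le Cx_je^{-\gamma t}$.

We always have $X_v\le|m(t)|$. If $\beta_{wv}=\beta_{vv}$, a disagreement also requires the owner of the root to lie outside faction $i_0$. Thus
\[
X_v\le Ce^{-\gamma t}\big(\mathbf 1[\beta_{wv}\ne\beta_{vv}]+1-x_{i_0}\big).
\]
Averaged over $v$, the indicator gives $d_w$, and $1-x_{i_0}$ gives the mean of $d_{w'}$ over all $w'$. Both are at most $d$, so (\ref{cd}) follows from (\ref{firstorder}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
The claim is trivial for $\delta<1/N$, so let $\delta\ge1/N$ and $\zeta=\eta+\delta$. Choose $T$ with $C_0e^{-\gamma T}\le1/4$. Apply both lemmas over an interval of length $T$ that starts with $|p-\nu|\le\delta_0$. Except with probability $2(N+k)e^{-\kappa_T\delta^2N}$, the values at its end satisfy
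\[
d'\le\tfrac14d+C_1(d^2+\zeta),\qquad |p'-\nu|\le\tfrac14|p-\nu|+C_1(d+\zeta),
\]
for a constant $C_1\ge1$. If $8C_1^2\zeta\le\min(1,\delta_0)$, these inequalities preserve the bounds $d\le2C_1\zeta$ and $|p-\nu|\le6C_1^2\zeta$, which hold initially. Iterate up to the last multiple of $T$ not exceeding $t$, apply the lemmas once more to the remaining interval, and add the exceptional probabilities. This proves (a). Letting $N\to\infty$ with $\delta=\eta$ gives $\Lambda(\eta)=O(\eta)$.
\end{proof}

\paragraph{Spread when $R\ge1$}
We choose $x$ and a nonzero vector $\varphi\ge0$ with $M_x\varphi=\rho\varphi$, where $\rho=\rho(M_x)$. We need $\sigma\varphi>0$ for the row vector $\sigma(i,h)=x_ik^{-k}$. This is automatic if all $x_i$ are positive.

If $R>1$, continuity lets us take all $x_i>0$ and $\rho>1$. If $R=1$, take a maximizer in Eq.~(\ref{R}). Should $\sigma\varphi=0$, we have $L_x\varphi=0$ and $K\varphi=\varphi$. In that case every $x$ is a maximizer, and we take one with all $x_i>0$ instead.

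Divide the players into $k$ nonempty factions so that, initially, a fraction $x_j\nu(s)+o(1)$ of the population is in faction $j$ and has image $s$. From now on, $m$ denotes the frequencies of the contested types, and $y_j(s)$ the frequency of uncontested players in faction $j$ with image $s$. Let $\tilde y_j(s)$ be the frequency of all players in faction $j$ with self-image $s$. Then
\[
|\tilde y-y|\le|m|\le kd .
\]

\begin{proof}[Proof of the bounds on $\Lambda$ in (b) and (c)]
After each game, with probability $\eta$, replace the factions' images of the donor by a uniformly chosen $h\in S^k$. This is a disturbance of size $\eta$. The type frequencies form a density-dependent Markov chain with polynomial limiting drift. As $N\to\infty$, they converge in probability on bounded time intervals to the solution of the drift equation \cite{Kurtz}. Let $\Lambda'$ be the upper limit of $\Delta$ along this solution, so that $\Lambda'\le\Lambda(\eta)$.

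The solution satisfies $\dot{\tilde y}_j=\tilde y_j(Q_\nu-I)+O(\Delta+\eta)$, and $\tilde y_j$ has mass $x_j$. Hence $|y-y^*|\le C(\Lambda'+\eta)$ for large $t$. Discarding the gains from games between two contested players gives, entrywise,
\[
\dot m\ge(1-\eta)\,mM[y]-m+\eta\sigma .
\]
Since $y\ge0$, we have $y\ge(1-C|y-y^*|)y^*$, and therefore
\begin{equation}\label{lower}
M[y]\ge(1-C|y-y^*|)M_x .
\end{equation}
So the bounded quantity $W=m\varphi\ge0$ satisfies, for large $t$,
\[
\dot W\ge\big[\rho-1-C(\Lambda'+\eta)\big]W+\eta\,\sigma\varphi .
\]
If $\rho>1$, boundedness forces $C(\Lambda'+\eta)>\rho-1$. This gives $\Lambda(\eta)\ge\kappa$ for small $\eta$, and then for all $\eta>0$ because $\Lambda$ is nondecreasing. If $\rho=1$, we get $\liminf W\ge\eta\,\sigma\varphi/[C(\Lambda'+\eta)]$, whereas $\limsup W\le C\Lambda'$. Hence $\Lambda'(\Lambda'+\eta)\ge\eta/C$, which proves (b).
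\end{proof}

\begin{proof}[Proof of the single-column statement in (c)]
Here all $x_i>0$ and $\rho>1$. Give one player a contested type on which $\varphi>0$, and run the undisturbed process. Let $\theta>0$ be a small constant.

The drift of $\tilde y_j$ is $\tilde y_j(Q_p-I)+O(|m|+1/N)$, where $p=\sum_j\tilde y_j$. Without the error term and with the faction sizes fixed, $y^*$ is a linearly stable rest point. Indeed, a perturbation of $p$ decays by the first stability condition, and each $\tilde y_j$ then follows by the second. By Doob's inequality, the martingale part of $\tilde y$ tends to zero in probability, uniformly over times of order $\log N$. Variation of constants now gives a constant $C_2$, independent of small $\theta$, with the following property. With probability tending to one, $|y-y^*|\le C_2\theta$ holds over such times up to the first moment at which $|m|>\theta$.

Put $Z=Nm\varphi$. Stop the process when $Z=0$, or $|m|>\theta$, or $|y-y^*|>C_2\theta$. By (\ref{lower}), we can fix $\theta$ and $\gamma>0$ so that $M[y]\varphi\ge(1+\gamma)\varphi$ until then.

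Set $\varphi=0$ on uncontested types. The increment of $Z$ in a game is at least
\[
X=\varphi(\text{new type})\,\mathbf 1[\text{exactly one participant is contested}]-\varphi(\text{old type}),
\]
where both types are the donor's. Summed against the transition rates, $X$ gives $B-Z$, where $B\ge NmM[y]\varphi\ge(1+\gamma)Z$. Likewise, $X^2$ gives at most $(B+Z)\max\varphi\le C(B-Z)$.

Let $\psi=1/(Z_*+Z)$ for a large constant $Z_*$. Its increment is at most $-X\psi^2+2X^2\psi^3$. Before stopping, its drift is therefore at most
\[
-\tfrac12(B-Z)\psi^2\le-\tfrac12\gamma Z\psi^2\le-\gamma'\psi
\]
for some $\gamma'>0$. The last step uses that $Z$ is at least the smallest positive entry of $\varphi$. So the stopped process $e^{\gamma't}\psi$ is a supermartingale.

It follows that the process stops at $Z=0$ with probability at most $Z_*/(Z_*+Z(0))<1$. The probability that it has not stopped by time $t$ is at most $CNe^{-\gamma't}$, which tends to zero for $t=(2/\gamma')\log N$. Hence $|m|$ exceeds $\theta$ before that time with probability bounded away from zero. At that moment, two random observers disagree about a random player with probability at least $\theta\min_jx_j^2$, for large $N$.
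\end{proof}

\paragraph{A limit to sternness}
We now bring in payoffs. Let the norm prescribe an intention $\alpha(s,z)\in\{\Co,\De\}$, and let an intention $\alpha$ produce the outcome $a$ with probability $\pi_\alpha(a)$. An intended help has expected cost $c$ and expected benefit $b>c>0$. A refusal has neither.

In the public equilibrium, a player with image $s$ meets an intention to help with probability $H(s)=\sum_{s'}\nu(s')\mathbf 1[\alpha(s',s)=\Co]$. As in the binary case \cite{GHM}, incentives are measured by the long-run value $V(s)$ of an image. It is determined, up to an additive constant, by
\begin{align}
V(s)+\bar V&=bH(s)+\sum_z\nu(z)\,U\big(s,z,\alpha(s,z)\big),\label{value}\\
U(s,z,\alpha)&=-c\,\mathbf 1[\alpha=\Co]+\sum_a\pi_\alpha(a)\,V\big(f(s,z,a)\big),\nonumber
\end{align}
where $\bar V$ is the mean payoff per unit time. The \emph{incentive} in the situation $(s,z)$ is
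\[
\Gamma(s,z)=U\big(s,z,\alpha(s,z)\big)-U\big(s,z,\bar\alpha(s,z)\big),
\]
where $\bar\alpha$ is the opposite intention. It is what a donor loses by disobeying once.

The equilibrium is \emph{strict} if all $\Gamma(s,z)>0$. It is \emph{discriminating} if $\alpha(s,\cdot)$ is nonconstant for some $s$ with $\nu(s)>0$. Among the situations with $\nu(s)>0$, let $\Gamma_\Co$ be the smallest incentive where help is prescribed, and $\Gamma_\De$ the smallest where refusal is prescribed. We define the \emph{sternness} as
\[
\Sigma=(\Gamma_\Co+\Gamma_\De)/b .
\]

\begin{theorem}\label{stern}
Let $\nu$ be a stable public equilibrium that is strict and discriminating. If $\Sigma\ge2$ then $R\ge1$, and if $\Sigma>2$ then $R>1$. In particular, robustness implies $\Sigma<2$. Error-free stern-judging has $\Sigma=2$, and for every $b>c$ there are robust, strict, discriminating equilibria with $\Sigma$ arbitrarily close to $2$.
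\end{theorem}

\begin{proof}
Take $x=(\frac12,\frac12,0,\dots,0)$. Describe a player by the pair of images held of him by his own faction and by the other faction. On functions of pairs define
\begin{align*}
K\psi(s,s')&=\sum_{z,a}\nu(z)\,\pi_{\alpha(s,z)}(a)\,\psi\big(f(s,z,a),f(s',z,a)\big),\\
L\psi(z,z')&=\frac12\sum_{s,a}\nu(s)\Big[\pi_{\alpha(s,z)}(a)\,\psi\big(f(s,z,a),f(s,z',a)\big)\\
&\hspace{26mm}+\pi_{\alpha(s,z')}(a)\,\psi\big(f(s,z',a),f(s,z,a)\big)\Big].
\end{align*}
Suppose that a nonzero $\psi\ge0$ vanishes on the diagonal and satisfies $(K+L)\psi\ge\lambda\psi$. Give the types $(1,h)$ and $(2,h)$ the values $\psi(h_1,h_2)$ and $\psi(h_2,h_1)$, and all other types the value zero. The resulting vector $\varphi$ satisfies $M_x\varphi\ge\lambda\varphi$, so $R\ge\lambda$. We construct such a $\psi$ from
\[
g(s,s')=V(s)-V(s'),\qquad J(z,z')=\sum_s\nu(s)\,\mathbf 1[\alpha(s,z)\ne\alpha(s,z')].
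\]
Since the equilibrium is discriminating, $J$ is not identically zero.

First subtract Eq.~(\ref{value}) at $s'$ from the same equation at $s$. Since $H(s)-H(s')\le J(s,s')$, we get
\begin{equation}\label{one}
g\le bJ+Kg-G,
\end{equation}
where
\[
G(s,s')=\sum_z\nu(z)\,\Gamma(s',z)\,\mathbf 1[\alpha(s,z)\ne\alpha(s',z)]\ge0 .
\]
Next evaluate $Lg$. Write $\alpha=\alpha(s,z)$ and $\alpha'=\alpha(s,z')$. The sum over $a$ of the square bracket equals
\[
U(s,z,\alpha)-U(s,z',\alpha)+U(s,z',\alpha')-U(s,z,\alpha').
\]
This is zero if $\alpha=\alpha'$, and is $\Gamma(s,z)+\Gamma(s,z')$ otherwise. Hence
\begin{equation}\label{two}
Lg\ge\frac\Sigma2\,bJ .
\end{equation}

Let $\Sigma\ge2$ and $g^+=\max(g,0)$. By (\ref{two}), $g^+$ is nonzero. By (\ref{one}) and (\ref{two}), $g^+\le bJ+Kg^+\le(L+K)g^+$. Thus $R\ge1$.

Now let $\Sigma>2$. For $\lambda>1$ put $\psi_\lambda=b(\lambda I-K)^{-1}J$. This function is nonnegative, nonzero and vanishes on the diagonal. As $\lambda\downarrow1$, it increases to a limit $\psi_1$ with values in $[0,\infty]$. We claim that $\psi_1\ge g$. By (\ref{one}),
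\[
g\le\psi_\lambda+(\lambda-1)(\lambda I-K)^{-1}g .
\]
Fix a pair. The matrix $K$ is stochastic on the set of all pairs, so the corresponding row of $(\lambda-1)(\lambda I-K)^{-1}$ converges to a stationary distribution $\omega$ of $K$. If $\omega J>0$, then $\psi_1=\infty$ at this pair. If $\omega J=0$, averaging (\ref{one}) over $\omega$ gives $\omega G=0$. Strictness then implies $\alpha(s,z)=\alpha(s',z)$ whenever $\omega(s,s')\nu(z)>0$. Both marginals of $\omega$ are thus stationary for $Q_\nu$ and equal $\nu$, so $\omega g=0$. The claim holds in both cases.

By (\ref{two}), $L\psi_1\ge(\Sigma/2)bJ$. There are finitely many pairs, so for some $\lambda>1$ we have $L\psi_\lambda\ge bJ=(\lambda I-K)\psi_\lambda$. Hence $R\ge\lambda>1$.

Finally, take stern-judging without implementation errors, and let a public coin declare the donor good with probability $1-\theta$, whatever he did. The all-good state is a stable public equilibrium, in which the good image is worth $b$ more than the bad one. The incentives are $\theta b-c$ toward a good recipient and $\theta b+c$ toward a bad one. For $c/b<\theta\le1$, the equilibrium is therefore strict, with $\Sigma=2\theta$. On contested types $K=0$ and every row of $L_x$ sums to $\theta$, so $R=\theta$. Stern-judging itself is the case $\theta=1$.
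\end{proof}

\paragraph{The leading eight}
These norms use the images good ($\mathrm G$) and bad ($\mathrm B$). All prescribe help toward a good recipient, and in that case assess help as good and refusal as bad. All prescribe that a good donor refuse a bad recipient, and assess this refusal as good. Table~\ref{tab} lists their remaining entries. As in \cite{US13}, an intended help fails with probability $\epsilon$, and an intended refusal never fails.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{ccccccc}
\hline
Norm & Assessments & $\alpha(\mathrm B,\mathrm B)$ & $L_x$, good donor & $L_x$, bad donor & $K$ & Row sum\\
\hline
L1 & GGB & C & $(1-n)(1-\chi)$ & $0$ & $\le n$ & $\le1-(1-n)\chi$\\
L2 & BGB & C & $1-n$ & $0$ & $n$ & $1$\\
L3 & GGG & D & $(1-n)(1-\chi)$ & $n(1-\chi)$ & $0$ & $1-\chi$\\
L4 & GBG & D & $(1-n)(1-\chi)$ & $n$ & $0$ & $1-(1-n)\chi$\\
L5 & BGG & D & $1-n$ & $n(1-\chi)$ & $0$ & $1-n\chi$\\
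L6 & BBG & D & $1-n$ & $n$ & $0$ & $1$\\
L7 & GBB & D & $(1-n)(1-\chi)$ & $n\chi$ & $n$ & $1-(1-2n)\chi$\\
L8 & BBB & D & $1-n$ & $n\chi$ & $n$ & $1+n\chi$\\
\hline
\end{tabular}
\caption{The leading eight and the contributions to a row sum of $M_x$. The three assessments are $f(\mathrm G,\mathrm B,\Co)$, $f(\mathrm B,\mathrm B,\Co)$ and $f(\mathrm B,\mathrm B,\De)$. L3 is simple standing and L6 is stern-judging. The frequency of bad players is $n$, and a good donor helps the contested player with probability $\chi$.}
\label{tab}
\end{table}

\begin{corollary}\label{eight}
Let $0<\epsilon<1/2$. Each of the leading eight has a unique public rest point with both images present, and it is a stable public equilibrium. There, $R<1$ for L1, L3, L4, L5 and L7, $R=1$ for L2 and L6, and $R>1$ for L8.
\end{corollary}

\begin{proof}
Let $n$ be the frequency of bad players. Eq.~(\ref{public}) reads $\dot n=\epsilon(1-n)+\iota n^2-n$, with $\iota=\epsilon$ for L1 and L2, $\iota=0$ for L3--L6, and $\iota=1$ for L7 and L8. In each case there is one root in $(0,1)$, and the derivative there is negative. For L7 and L8 the root is $n=\epsilon<1/2$. All entries of $Q_\nu$ are positive, so the equilibrium is stable.

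For a contested type, let $\xi$ be the size of the faction that considers the player good, so that $\chi=(1-\epsilon)\xi$. Checking which outcomes leave the two factions in disagreement gives Table~\ref{tab}. For L2 and L6 all row sums equal one. For the other norms, the row sum lies weakly on the asserted side of one, and strictly so if $\xi>0$. If $\xi=0$, a good donor refuses the player and acquires a contested type with $\xi=1$. So every row sum of $M_x^2$ lies strictly on the asserted side, for every $x$.
\end{proof}

\paragraph{Feuds from independent errors}
When rare errors are independent, each game misleads only a small minority. One might then expect only the vertices of the simplex to matter in Eq.~(\ref{R}). This is false.

Consider \emph{standing with memory $\ell$}, without implementation errors. The images are $0,\dots,\ell$, and a donor helps exactly those whose image is $0$. An observer condemns a refusal toward a recipient with image $0$ and approves of every other action. Condemnation sets the donor's image to $\ell$, and approval lowers a positive image by one. A player is thus considered bad if any of his last $\ell$ actions was condemned. The case $\ell=1$ is simple standing.

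The state in which all images are $0$ is a stable public equilibrium. It is strict, with $V(s)=-bs$, $\Gamma_\Co=\ell b-c$ and $\Gamma_\De=c$, so $\Sigma=\ell$. Suppose that $x_1=1$. We have $K^\ell=0$. A step of $L_x$ requires $h_1>0$ and produces $h_1=0$, which $K$ preserves. Hence $L_xK^jL_x=0$ for all $j\ge0$, and $M_x$ is nilpotent. Any mismatch held by a vanishing minority therefore dies out within a bounded number of generations.

\begin{theorem}\label{feud}
Under standing with memory $\ell\ge3$, let all images start at $0$ and let everyone observe every game. Suppose that each observer exchanges approval and condemnation independently with probability $\mu\in(0,1/2)$. Let $F(t)$ be the limit, as $N\to\infty$, of the probability that a game at time $t$ is a refusal. Then
\[
\limsup_{t\to\infty}F(t)\ge1-(2/\ell)^{1/(\ell-1)} .
\]
For $\ell=3$ this exceeds $0.18$, however small $\mu$ is.
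\end{theorem}

\begin{proof}
The limit is given by the ideal tree of Section~\ref{matrix}, with distinct labels and with independent errors at every fork. Say that a player has a record of rank $0$ if his last $\ell$ actions were all helps. Say that it has rank $j+1$ if $\ell-1$ of them were helps and the other was a refusal toward a player whose record then had rank $j$.

Condition on all actions in the ancestry of such a record. The errors of an observer who does not occur in this ancestry are independent of those actions. He approves each help with probability $1-\mu$, whatever he thinks of its recipient. By induction, he considers a player of rank $j$ bad with a probability $Y_j$ given by
\[
1-Y_0=(1-\mu)^\ell,\qquad 1-Y_{j+1}=(1-\mu)^{\ell-1}\big(\mu+(1-2\mu)Y_j\big).
\]
All $Y_j$ are positive. The recursion is a decreasing contraction that sends $1/2$ to a larger number, so $Y_j\to Y_\infty>1/2$.

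Let $F_j(t)$ be the probability that a game at time $t$ is a refusal toward a player of rank $j$. The donor does not occur in the recipient's ancestry. The recipient's last $\ell$ actions took place at times $t-\tau_1,\dots,t-\tau_\ell$, where the $\tau_i$ are the first points of a rate-one Poisson process. Given these times, the actions and the ranks of their recipients depend on disjoint subtrees and are independent. Therefore
\begin{align*}
F_0(t)&=Y_0\,E\Big[\prod_i\big(1-F(t-\tau_i)\big);\ \tau_\ell<t\Big],\\
F_{j+1}(t)&=Y_{j+1}\,E\Big[\sum_iF_j(t-\tau_i)\prod_{i'\ne i}\big(1-F(t-\tau_{i'})\big);\ \tau_\ell<t\Big].
\end{align*}
Put $\bar F=\limsup_tF(t)$ and $\underline F_j=\liminf_tF_j(t)$. We may assume $\bar F<1$. Fatou's lemma gives $\underline F_0>0$ and
\[
\underline F_{j+1}\ge\ell\,Y_{j+1}(1-\bar F)^{\ell-1}\underline F_j .
\]
Since $\underline F_j\le1$ for all $j$, we must have $\ell\,Y_\infty(1-\bar F)^{\ell-1}\le1$. Hence $(1-\bar F)^{\ell-1}\le2/\ell$.
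\end{proof}

\section{Discussion}

Uchida and Sasaki \cite{US13} traced the failure of stern-judging to a lack of repair. Theorem~\ref{main} turns this idea into an exact criterion and shows that repair must be tested on factions of all sizes. A lone dissenter is almost never the donor, so he mostly watches others act on the majority's view. A large faction acts on its own view, and each punishment it inflicts is a new offence to its opponents.

The factor two in Theorem~\ref{stern} has a simple origin. Strong incentives require that one action can leave the donor with very different prospects, depending on how the recipient is regarded. By (\ref{one}), such a difference in prospects must consist of future games in which the factions would treat him differently. In each of those games the donor comes from either faction with probability $1/2$. The incentives that make a norm attractive under public information thus also set the rate at which its disputes reproduce. Finer scores and longer records can correct errors \cite{Schmid,MichelMata}, but within our class they cannot remove this bound. Theorem~\ref{feud} shows that a longer memory can even cause the breakdown.

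The tree expansion is related to the study of endogeny in recursive tree processes \cite{AB,MSS}, where spectral conditions decide whether the randomness in a tree determines the value at its root \cite{Warren,JPS}. There, all copies of the process receive the same external input. Here the observers generate the input themselves, which is why faction sizes enter Eq.~(\ref{R}). Adding two incentive constraints, as in (\ref{two}), is a familiar device from mechanism design.

The results have several limits. Robustness concerns the persistence of reputations when everyone follows the norm, and does not by itself give evolutionary stability under private information. Theorem~\ref{main}(a) covers small disturbances, so it says nothing about a small observation probability. The lower bounds in (b) and (c) use correlated errors, and in (b) the misled faction may be a vanishing part of the population. For independent errors we have proved breakdown only for the family in Theorem~\ref{feud}. When $R=1$, the theorem does not decide whether $\Lambda(\eta)$ tends to zero; for stern-judging it does not, by \cite{US13}.

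Finally, our observers neither talk to one another nor revise their image of the recipient. Gossip is known to increase the agreement on which stable cooperation depends \cite{MH}. How far either mechanism can raise the limit on sternness remains open.

\end{document}
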